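# Online Convex Programming with Unknown Gradient Sizes: The Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex programming, one repeatedly picks a point of a convex set $F$ and only afterwards learns the cost function. Zinkevich proved that projected gradient descent has regret $O(\sqrt T)$ when the gradients are bounded. The modern form of his theorem needs no such bound: the regret is at most $\sqrt2\,D\,(\sum_t\|g^t\|^2)^{1/2}$, where $D$ is the diameter of $F$ and the $g^t$ are the observed gradients. We show that the optimal constant in this inequality is $\pi/(2\sqrt2)=1.1107\ldots$. A deterministic algorithm attains it on every compact convex set, at all times simultaneously. No smaller constant holds in all dimensions, even for randomized algorithms that know the horizon. We apply the result to repeated games and derive a sharp martingale inequality.

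**Keywords:** online algorithms, adaptive regret, sharp constants

## 1 Introduction

Consider an electricity retailer who divides each day's purchases among suppliers before the prices are announced. On most days the prices differ very little. Once in a while there is a spike that outweighs the whole preceding year, and nobody can say how large the next one will be. How close can the retailer stay to the best fixed purchasing plan, measured against the price movements that actually occur? This paper gives the exact worst-case answer.

The problem is an online convex program in the sense of Zinkevich [20]. Let the feasible set have diameter $D$, and let all gradients have norm at most $\|\nabla c\|$. His main theorem bounds the regret of projected gradient descent by

$$\frac{D^2\sqrt T}{2}+\Big(\sqrt T-\frac12\Big)\|\nabla c\|^2. \tag{1}$$

Later work replaced $\|\nabla c\|\sqrt T$ by the smaller quantity $S_T=(\sum_{t\le T}\|g^t\|^2)^{1/2}$, where $g^t$ is the gradient seen in round $t$. The best bounds we know of that are multiples of $S_T$ are

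$$\sqrt2\,D\,S_T\qquad\text{and}\qquad 2\rho\,S_T, \tag{2}$$

where $\rho$ is the radius of a ball containing $F$. The first comes from adaptive learning rates [19, 5, 14], and the second from conic lifting [1, 8, 9]. On a high-dimensional simplex both are asymptotically $\sqrt2\,DS_T$. In the other direction, a one-dimensional result of Osękowski [16] rules out anything below $DS_T$. This places the optimal constant between $1$ and $\sqrt2$.

We prove that it is $\pi/(2\sqrt2)$. There are three parts to the result. First, we give an algorithm with regret at most $\frac{\pi}{2\sqrt2}DS_T$ on every feasible set. It keeps a probability distribution on $F$, rewards that distribution for having large variance, and plays its mean. Second, we prove a matching lower bound on simplices of growing dimension. Third, we show that one projection per round already gives $\sqrt{D(4\rho-D)}\,S_T$. For the smallest enclosing ball this is strictly below both bounds in (2), unless $2\rho=D$, in which case it is optimal.

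The main theorem and its proof are in Section 2.1. Repeated games and the lower bound are treated in Section 3. Section 4 compares the result with older algorithms, including bounds of a different form that it does not supersede. Section 5 discusses related work.

## 2 Online Convex Programming Without a Gradient Bound

**Definition 1** *An **online convex programming problem** is given by a convex set $F\subseteq\mathbb R^n$ and convex functions $c^1,c^2,\ldots:F\to\mathbb R$. In round $t$ an algorithm chooses $x^t\in F$, using only what it has seen in earlier rounds, and pays $c^t(x^t)$.*

All norms are Euclidean, and $P(y)$ is the point of $F$ nearest to $y$. We make two assumptions.

1. The set $F$ is compact and known in advance. Its diameter $D=\max_{x,y\in F}\|x-y\|$ is positive.
2. After choosing $x^t$, the algorithm receives a subgradient $g^t$. That is, $c^t(u)\ge c^t(x^t)+g^t\cdot(u-x^t)$ for all $u\in F$.

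The costs may depend on the algorithm's choices. Write

$$G^t=\sum_{s=1}^t g^s,\qquad S_t=\Big(\sum_{s=1}^t\|g^s\|^2\Big)^{1/2},\qquad G^0=0,\quad S_0=0.$$

**Definition 2** *Let $\Delta(F)$ be the set of finitely supported probability distributions on $F$. The **mean** of $\mu\in\Delta(F)$ is $\bar\mu=\mathbf E_{X\sim\mu}X$, and its **variance** is $\operatorname{Var}(\mu)=\mathbf E_{X\sim\mu}\|X-\bar\mu\|^2$.*

The diameter enters our main proof through a single inequality. If $X\sim\mu$ and $Y\sim\nu$ are independent, then

$$\operatorname{Var}(\mu)+\operatorname{Var}(\nu)+\|\bar\mu-\bar\nu\|^2=\mathbf E\|X-Y\|^2\le D^2. \tag{3}$$

Taking $\nu=\mu$ gives $\operatorname{Var}(\mu)\le D^2/2$, so the next definition makes sense.

**Definition 3** *For $q\in[0,1]$ let*

$$\phi(q)=\sqrt{1-q}+\sqrt q\,\arcsin\sqrt q .$$

*The **arcsine penalty** of $\mu\in\Delta(F)$ is*

$$\psi(\mu)=\frac D{\sqrt2}\,\phi\Big(1-\frac{2\operatorname{Var}(\mu)}{D^2}\Big).$$

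**Algorithm 1 (Arcsine Leader)** *In round $t$, choose*

$$\mu^t\in\operatorname*{argmin}_{\mu\in\Delta(F)}\ \big\{G^{t-1}\cdot\bar\mu+S_{t-1}\,\psi(\mu)\big\}$$

*and play $x^t=\bar\mu^t$.*

The objective is a continuous function of the pair $(\mathbf EX,\mathbf E\|X\|^2)$. These pairs form the convex hull of the compact set $\{(u,\|u\|^2):u\in F\}\subseteq\mathbb R^{n+1}$, so a minimizer exists.

One can think of $\mu^t$ as a belief about which point will turn out to be best. Past gradients pull the belief toward the current leader, and the penalty keeps it spread out. By (3), the mean of a widely spread belief cannot be very far from any point of $F$. This limits the damage that one very large gradient can do.

### 2.1 Analyzing the Regret of the Algorithm

**Definition 4** *The **regret** after $T$ rounds is*

$$R(T)=\sum_{t=1}^Tc^t(x^t)-\inf_{u\in F}\sum_{t=1}^Tc^t(u).$$

Our main result is the following.

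**Theorem 1** *For every sequence of costs and every $T$, the Arcsine Leader has regret*

$$R(T)\le\frac{\pi}{2\sqrt2}\;D\,\sqrt{\sum_{t=1}^T\|g^t\|^2}.$$

Theorem 4 shows that the constant cannot be lowered. To compare with Zinkevich's theorem, note that (1) is at least $D\|\nabla c\|\sqrt{2T-\sqrt T}$ by the inequality of arithmetic and geometric means. Since $2-1/\sqrt2>\pi^2/8$, our bound is smaller for every $T\ge2$, even if every gradient has the largest allowed norm.

**Proof:** We show that, for all $t\ge0$ and all $\nu\in\Delta(F)$,

$$A_t(\nu):=\sum_{s=1}^tg^s\cdot(x^s-\bar\nu)\le S_t\,\psi(\nu). \tag{4}$$

The theorem follows by taking $\nu$ to be the point mass at $u$. Indeed, $c^s(x^s)-c^s(u)\le g^s\cdot(x^s-u)$, and a point mass has penalty $\frac D{\sqrt2}\phi(1)=\frac{\pi D}{2\sqrt2}$.

*Step 1: the function $\phi$.* Differentiating gives

$$\phi'(q)=\frac{\arcsin\sqrt q}{2\sqrt q}.$$

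This extends continuously to $[0,1]$ and increases from $1/2$ to $\pi/4$. Hence $\phi$ is increasing, convex and continuously differentiable on $[0,1]$. Since $\phi(0)=1$, convexity gives $\phi(q)\ge1+q/2$. We will use the two facts

$$\phi(q)-2q\,\phi'(q)=\sqrt{1-q},\qquad \phi(q)^2\ge1+q. \tag{5}$$

*Step 2: the tangent to $\psi$.* Fix $\mu,\nu\in\Delta(F)$ and put

$$p=1-\frac{2\operatorname{Var}(\mu)}{D^2},\qquad q=1-\frac{2\operatorname{Var}(\nu)}{D^2},\qquad z=\frac{2\|\bar\mu-\bar\nu\|^2}{D^2}.$$

In this notation, (3) says that $z\le p+q$. The mixture $\mu_\lambda=(1-\lambda)\mu+\lambda\nu$ has variance

$$(1-\lambda)\operatorname{Var}(\mu)+\lambda\operatorname{Var}(\nu)+\lambda(1-\lambda)\|\bar\mu-\bar\nu\|^2.$$

So the tangent to $\psi$ at $\mu$, evaluated at $\nu$, is

$$\ell_\mu(\nu):=\psi(\mu)+\frac{d}{d\lambda}\psi(\mu_\lambda)\Big|_{\lambda=0^+}=\frac D{\sqrt2}\Big[\phi(p)+\phi'(p)(q-p-z)\Big]. \tag{6}$$

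*Step 3: the key inequality.* We claim that

$$\ell_\mu(\nu)\ge0\qquad\text{and}\qquad\sqrt{\ell_\mu(\nu)^2+\|\bar\mu-\bar\nu\|^2}\le\psi(\nu). \tag{7}$$

Hold $p$ and $q$ fixed, and view the bracket in (6) as a function $b(z)$ on $[0,p+q]$. It is affine and decreasing, and $b(p+q)=\sqrt{1-p}$ by (5). Thus $b\ge0$, which is the first claim.

The second claim says that $b(z)^2+z\le\phi(q)^2$. The left side is convex in $z$, so we need only check the endpoints. At $z=0$, convexity of $\phi$ gives

$$0\le b(0)=\phi(p)+\phi'(p)(q-p)\le\phi(q).$$

At $z=p+q$, (5) gives

$$b(z)^2+z=(1-p)+(p+q)=1+q\le\phi(q)^2.$$

This proves (7).

*Step 4: induction.* Inequality (4) is trivial for $t=0$. Suppose that it holds at time $t-1$ for all distributions, and fix $\nu$. Since $\mu^t$ is a minimizer, the derivative of the objective from $\mu^t$ toward $\nu$ is nonnegative. In other words,

$$G^{t-1}\cdot(x^t-\bar\nu)\le S_{t-1}\big(\ell_{\mu^t}(\nu)-\psi(\mu^t)\big).$$

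Combining this with the induction hypothesis $A_{t-1}(\mu^t)\le S_{t-1}\psi(\mu^t)$, we get

$$\begin{aligned}
A_t(\nu)&=A_{t-1}(\mu^t)+G^{t-1}\cdot(x^t-\bar\nu)+g^t\cdot(x^t-\bar\nu)\\
&\le S_{t-1}\,\ell_{\mu^t}(\nu)+\|g^t\|\,\|x^t-\bar\nu\|\\
&\le\sqrt{S_{t-1}^2+\|g^t\|^2}\;\sqrt{\ell_{\mu^t}(\nu)^2+\|x^t-\bar\nu\|^2}\\
&\le S_t\,\psi(\nu).
\end{aligned}$$

The third line is the Cauchy–Schwarz inequality, and the last is (7). ∎

The proof also accommodates predictions, in the manner of [17]. Suppose that a guess $h^t$ for $g^t$ is available before round $t$. Use $G^{t-1}+h^t$ in place of $G^{t-1}$, and define $S_t$ from the errors $g^s-h^s$. In Step 4, write $G^{t-1}+g^t=(G^{t-1}+h^t)+(g^t-h^t)$. The same four lines then give $R(T)\le\frac{\pi}{2\sqrt2}D\,(\sum_t\|g^t-h^t\|^2)^{1/2}$.

### 2.2 Regret Against a Moving Comparator

Gradient descent also competes with comparators that move [20, Theorem 2]. A variant of our algorithm has this property and keeps the optimal constant against fixed comparators.

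**Definition 5** *The **path length** of $u^a,\ldots,u^b$ is $\sum_{t=a}^{b-1}\|u^{t+1}-u^t\|$.*

**Algorithm 2 (Greedy Arcsine)** *Start from any $\mu^1\in\Delta(F)$. In round $t$, play $x^t=\bar\mu^t$, receive $g^t$, and choose*

$$\mu^{t+1}\in\operatorname*{argmin}_{\nu\in\Delta(F)}\ \big\{g^t\cdot\bar\nu+S_t\,\psi(\nu)-S_{t-1}\,\ell_{\mu^t}(\nu)\big\}.$$

**Theorem 2** *For all $1\le a\le b$ and all $u^a,\ldots,u^b\in F$ of path length at most $L$, Greedy Arcsine satisfies*

$$\sum_{t=a}^b\big(c^t(x^t)-c^t(u^t)\big)\le\frac{\pi}{2\sqrt2}\,(D+2L)\,S_b.$$

Appendix A contains the proof.

### 2.3 Lazy Projection

Algorithm 1 solves a convex program in $n+1$ variables, but we do not claim that this can be done efficiently for every $F$. Here we give two ways to work with projections alone.

The first applies when the extreme points of $F$ lie on a sphere. Examples are simplices, balls, boxes, all polytopes with $0/1$ vertices, and the positive semidefinite matrices of trace one. On such sets, Algorithm 1 is a lazy projection method whose learning rate solves a scalar equation.

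**Proposition 1** *Suppose that all extreme points of $F$ are at distance $\sigma$ from a point $o$. Put $q(x)=1-2(\sigma^2-\|x-o\|^2)/D^2$ and $x(\eta)=P(o-\eta G^{t-1})$. If $S_{t-1}>0$, then the equation*

$$2\sqrt2\,\eta\,S_{t-1}\,\phi'\big(q(x(\eta))\big)=D$$

*has a solution with $\sqrt2/\pi\le\eta S_{t-1}/D\le1/\sqrt2$. For any solution, $x(\eta)$ is the mean of a minimizer in Algorithm 1.*

A solution can be located by bisection. The second method applies to every $F$ and uses one projection per round. It needs a ball containing $F$, with center $o$ and radius $\rho\le D$. Necessarily $\rho\ge D/2$, and by Jung's theorem [11] the smallest such ball has $\rho\le D/\sqrt2$.

**Algorithm 3 (Centered Lazy Projection)** *Let $\kappa=\sqrt{D(4\rho-D)}$. In round $t$, play $P(o)$ if $S_{t-1}=0$, and otherwise play*

$$x^t=P\Big(o-\frac{\kappa}{2S_{t-1}}\,G^{t-1}\Big).$$

**Theorem 3** *Centered Lazy Projection has regret $R(T)\le\sqrt{D(4\rho-D)}\;S_T$ for every $T$.*

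Since $\kappa^2=4\rho^2-(2\rho-D)^2$, we have $\kappa<2\rho$ unless $2\rho=D$. For the smallest ball we also have $\kappa\le\sqrt{2\sqrt2-1}\,D<1.353\,D$. Both results of this section are proved in Appendix B.

## 3 Repeated Games and the Lower Bound

In this section we specialize the algorithm to repeated games. These games turn out to be the hardest case of Theorem 1.

### 3.1 Repeated Games

A player has $n\ge2$ actions. In round $t$ she chooses a mixed strategy $x^t$ from the simplex $\Delta_n=\{x\in\mathbb R^n:x\ge0,\ \sum_ix_i=1\}$. The other players' actions then determine a payoff vector $w^t\in\mathbb R^n$, and her expected payoff is $w^t\cdot x^t$.

This is an online convex program with $g^t=-w^t$ and $D=\sqrt2$. Proposition 1 applies with $o=0$, $\sigma=1$ and $q(x)=\|x\|^2$, and gives the following rule.

**Algorithm 4 (Arcsine Play)** *Play arbitrarily while $S_{t-1}=0$. Afterwards play a solution of*

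$$x^t=P\Big(\eta\sum_{s<t}w^s\Big),\qquad \eta=\frac{\|x^t\|}{S_{t-1}\arcsin\|x^t\|}.$$

**Corollary 1** *For any number of actions and any payoffs, Arcsine Play satisfies*

$$\max_i\sum_{t=1}^Tw^t_i-\sum_{t=1}^Tw^t\cdot x^t\le\frac\pi2\sqrt{\sum_{t=1}^T\|w^t\|^2}.$$

As $n\to\infty$, both bounds in (2) give the constant $2$ here.

### 3.2 Oblivious Environments

We prove the lower bound under conditions that favor the algorithm. It may randomize, it knows the horizon and a bound on the gradients, and the costs are linear and fixed before play begins.

**Definition 6** *The **optimal constant** $K(F)$ is the infimum of the numbers $K$ with the following property. For every $T$ there is a randomized algorithm such that $\mathbf E\,R(T)\le KS_T$ for every fixed sequence of costs $c^t(x)=g^t\cdot x$ with $\|g^t\|\le1$.*

**Theorem 4** *(a) For every $F$, we have $K(F)\ge D$.*

*(b) As $n\to\infty$, we have $K(\Delta_n)\ge\frac\pi2-O\big(\sqrt{(\ln n)/n}\big)$.*

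*Together with Theorem 1, part (b) gives*

$$\sup_F\frac{K(F)}{\operatorname{diam}F}=\frac{\pi}{2\sqrt2},$$

*where the supremum is over feasible sets of all finite dimensions.*

Part (a) restates the sharpness of Osękowski's inequality [16], and we include a short proof for completeness. It shows that Theorem 1 is within a factor $1.111$ of optimal on each individual set, and that Theorem 3 is optimal when $2\rho=D$.

Part (b) is the new statement. The environment tempts the player with one action at a time. That action earns a run of tiny payoffs, which add almost nothing to $S_T$. At a random moment it suffers one larger loss, and the environment moves on to a fresh action. The expected growth of $S_T$ in such a trial is essentially the length of a plane curve in polar coordinates, with the accumulated payoff as the angle. We take the curve to be a straight line. Between a distant point and the point nearest the origin, a line sweeps out almost a right angle, and this is the source of $\pi/2$. The full proof is in Appendix C.

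### 3.3 A Martingale Inequality

**Corollary 2** *Let $w^1,\ldots,w^T$ be an integrable martingale difference sequence in $\mathbb R^n$. Put $M=\sum_tw^t$ and $S=(\sum_t\|w^t\|^2)^{1/2}$. For every compact convex set $F$ of diameter $D$,*

$$\mathbf E\max_{x\in F}x\cdot M\le\frac{\pi}{2\sqrt2}\,D\;\mathbf ES.$$

*In particular, if $M^+$ is the coordinatewise positive part of $M$, then*

$$\mathbf E\max_iM_i\le\mathbf E\|M^+\|\le\frac\pi2\,\mathbf ES.$$

*For both $\max_iM_i$ and $\|M^+\|$, the constant $\pi/2$ is the smallest that works for all $n$.*

**Proof:** Run Algorithm 1 with $g^t=-w^t$, choosing the minimizers measurably. Then $x^t$ is bounded and determined by the past, so $\mathbf E[w^t\cdot x^t]=0$. Taking expectations in Theorem 1 gives the first inequality. For the second, use $F=\{x\ge0:\|x\|\le1\}$, whose diameter is at most $\sqrt2$. The martingales of Appendix C.2 show sharpness. ∎

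For comparison, the best constant for the full norm $\|M\|$ is $2$ [16].

## 4 Comparing with Old Algorithms

Here we examine the two bounds in (2), and then some bounds of a different form.

### 4.1 Gradient Descent with Adaptive Learning Rates

The update $x^{t+1}=P(x^t-\eta_tg^t)$ with $\eta_t=\beta D/S_t$ has regret at most $(\beta+\frac1{2\beta})DS_T$ [19, 14]. The best choice of $\beta$ gives $\sqrt2$. A better analysis cannot lower this, as the following example shows. It combines the oscillating and drifting sequences familiar from [19].

Take $F=[0,1]$, linear costs, the comparator $0$, and a large integer $k$.

1. Use $k$ gradients equal to $-1$. The iterate reaches $1$, and the total cost is at least $-k$.
2. Use $k^3$ pairs $(+1,-1)$. The iterate stays in $[1-\beta/\sqrt k,\,1]$, and a pair beginning in round $t$ costs $\beta/\sqrt t$. With $S=\sqrt{k+2k^3}$, these pairs cost $(\beta-o(1))S$ in total.
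3. Repeat a tiny gradient $\epsilon>0$ until the iterate reaches $0$. As $\epsilon\to0$, the final value of $S_T$ tends to $S$. The cost of this phase tends to $x^2S/(2\beta)$, where $x=1-o(1)$ is its starting point.

Since $k=o(S)$, the regret is at least $(\beta+\frac1{2\beta}-o(1))S_T\ge(\sqrt2-o(1))S_T$.

### 4.2 Conic Lifting

Suppose that $F$ lies in the ball of radius $\rho$ about the origin. The lifting of [1] applies Blackwell's algorithm [3] to the vectors $(-g^t,\ g^t\cdot x^t/\rho)$, whose squared norms are at most $2\|g^t\|^2$. It keeps their sum within distance $\sqrt2S_T$ of the polar of the cone generated by $F\times\{\rho\}$. Taking the inner product with $(u,\rho)$, which has norm at most $\sqrt2\rho$, gives the bound $2\rho S_T$.

By Theorem 4(a) this is optimal when $2\rho=D$, as for centrally symmetric sets. By Theorem 3 it is not optimal in any other case.

### 4.3 Bounds That Involve the Largest Gradient

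Smaller leading constants are possible if the bound may also depend on the largest gradient. When $T$ and $\|\nabla c\|$ are known, gradient descent from the center of the enclosing ball has regret at most $\rho\|\nabla c\|\sqrt T$. When they are unknown, dual averaging [13] with gradient clipping [4] gives $\sqrt2\rho S_T+O(D\max_t\|g^t\|)$.

Theorem 1 does not supersede these bounds. The second is smaller than ours when every single gradient is negligible compared with $S_T$. But its extra term is of the same order as the main term when a few gradients dominate, as happens with rare spikes or geometrically growing weights. Since $\sqrt2\rho\le D$ for the smallest ball, Theorem 4 shows that the extra term cannot be dropped.

## 5 Related Work

The model, the reduction to linear costs, and the greedy and lazy forms of projection are due to Zinkevich [20]. Learning rates based on sums of squared gradients were developed for this setting by Streeter and McMahan [19] and by Duchi, Hazan and Singer [5]. Orabona [14] gives a textbook account of the constant $\sqrt2$. The conic lifting of Abernethy, Bartlett and Hazan [1] was developed into algorithms without learning rates in [8, 9]. The Cauchy–Schwarz step in our induction is close in spirit to the Blackwell argument behind those algorithms.

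Multiplying a fixed penalty by $S_{t-1}$ is the SOLO FTRL scheme of Orabona and Pál [15], who also proved a lower bound of $DS_T/\sqrt8$. Algorithms 1 and 3 follow that scheme. What is new in Algorithm 1 is the penalty and inequality (7). In Algorithm 3, only the tuning and the analysis are new. Algorithm 2 is a mirror descent with a growing penalty, of the kind studied in [6]. Inequality (3) is the classical identity behind Jung's theorem [11].

Exact constants are known for several other versions of the problem. Abernethy, Bartlett, Rakhlin and Tewari [2] solve the game on a ball when the horizon and the gradient bounds are given. Meunier and Hendrickx [12] find the exact fixed-horizon regret of projected span methods. Harvey, Liaw, Perkins and Randhawa [10] find the optimal anytime constant for two experts with bounded losses. All of these assume a known bound on the size of the costs.

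The correspondence between regret bounds and martingale inequalities is developed in [18, 7]. The closest sharp inequality is Osękowski's $\mathbf E\|M\|\le2\,\mathbf ES$ [16]. Balancing a slow drift against rare jumps, as our lower bound does, is a standard device in that literature.

## 6 Conclusions and Future Work

We have determined the best constant in the gradient-adaptive form of Zinkevich's theorem. It is $\pi/(2\sqrt2)$, it is attained by penalizing a function of the variance, and high-dimensional simplices are asymptotically the worst case.

Two questions remain. The optimal constant in dimension one is $1$, but we do not know it in any fixed dimension $n\ge2$. We also do not know the best constant for efficient algorithms that access a general set only through projections. Given the smallest enclosing ball, Theorem 3 shows that it is below $1.353$.

## References

[1] J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. In *COLT*, 2011.

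[2] J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[4] A. Cutkosky. Artificial constraints and hints for unbounded online learning. In *COLT*, 2019.

[5] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

[6] H. Fang, N. Harvey, V. Portella, and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. *Journal of Machine Learning Research*, 23, 2022.

[7] D. Foster, A. Rakhlin, and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. In *COLT*, 2018.

[8] J. Grand-Clément and C. Kroer. Conic Blackwell algorithm: parameter-free convex-concave saddle-point solving. In *NeurIPS*, 2021.

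[9] J. Grand-Clément, J. Kwon, and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531.

[10] N. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. In *FOCS*, 2020.

[11] H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *Journal für die reine und angewandte Mathematik*, 123:241–257, 1901.

[12] E. Meunier and J. M. Hendrickx. Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent. arXiv:2612.44646.

[13] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120:221–259, 2009.

[14] F. Orabona. A modern introduction to online learning. arXiv:1912.13213.

[15] F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.

[16] A. Osękowski. Two inequalities for the first moments of a martingale, its square function and its maximal function. *Bulletin of the Polish Academy of Sciences, Mathematics*, 53:441–449, 2005.

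[17] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

[18] A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *COLT*, 2017.

[19] M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. Technical Report CMU-CS-03-110, Carnegie Mellon University, 2003.

## A Proof of the Dynamic Bound

**Proof (of Theorem 2):** Since $\operatorname{Var}(\nu)+\|\bar\nu-\bar\mu\|^2=\mathbf E_{X\sim\nu}\|X-\bar\mu\|^2$, formula (6) can be written as

$$\ell_\mu(\nu)=\frac D{\sqrt2}\big[\phi(p)+(1-p)\phi'(p)\big]-\frac{\sqrt2\,\phi'(p)}{D}\;\mathbf E_{X\sim\nu}\|X-\bar\mu\|^2. \tag{8}$$

Thus $\ell_\mu$ is an affine function of $(\mathbf EX,\mathbf E\|X\|^2)$, and the minimizer in Algorithm 2 exists. That minimizer also minimizes

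$$J(\nu)=S_t\,\psi(\nu)-S_{t-1}\,\ell_{\mu^t}(\nu)-g^t\cdot(x^t-\bar\nu).$$

By Cauchy–Schwarz and (7), $J\ge0$. The derivative of $J$ from $\mu^{t+1}$ toward any $\nu$ is also nonnegative. Adding this derivative to $J(\mu^{t+1})$ gives

$$S_t\,\ell_{\mu^{t+1}}(\nu)-S_{t-1}\,\ell_{\mu^t}(\nu)-g^t\cdot(x^t-\bar\nu)\ge0. \tag{9}$$

Let $\ell_t(u)$ be the value of $\ell_{\mu^t}$ at the point mass on $u$. By (7), $0\le\ell_t(u)\le\frac{\pi D}{2\sqrt2}$. By (8) and $\phi'\le\pi/4$, the function $\ell_t$ is Lipschitz on $F$ with constant $\frac{\sqrt2}{D}\cdot\frac\pi4\cdot2D=\frac\pi{\sqrt2}$. Summing (9), we obtain

$$\begin{aligned}
\sum_{t=a}^bg^t\cdot(x^t-u^t)&\le S_b\,\ell_{b+1}(u^b)-S_{a-1}\,\ell_a(u^a)+\sum_{t=a}^{b-1}S_t\big(\ell_{t+1}(u^t)-\ell_{t+1}(u^{t+1})\big)\\
&\le S_b\Big(\frac{\pi D}{2\sqrt2}+\frac{\pi L}{\sqrt2}\Big).
\end{aligned}$$

The subgradient inequality completes the proof. ∎

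## B Proofs for Lazy Projection

**Proof (of Proposition 1):** A distribution on $F$ with mean $x$ has variance

$$\mathbf E\|X-o\|^2-\|x-o\|^2\le\sigma^2-\|x-o\|^2.$$

Equality holds if it is supported on extreme points, and every $x\in F$ is the mean of such a distribution. In particular $q(x)\in[0,1]$. Since $\phi$ is increasing, Algorithm 1 amounts to minimizing the convex function

$$G^{t-1}\cdot x+S_{t-1}\frac D{\sqrt2}\,\phi(q(x))$$

over $F$. Its gradient is $G^{t-1}+\frac{2\sqrt2}{D}S_{t-1}\phi'(q(x))\,(x-o)$.

If $\eta$ solves the stated equation, the gradient at $x(\eta)$ equals $\big(x(\eta)-(o-\eta G^{t-1})\big)/\eta$. By the optimality condition for a projection, this vector has nonnegative inner product with $u-x(\eta)$ for every $u\in F$. So $x(\eta)$ is a minimizer.

Finally, the left side of the equation is continuous in $\eta$. Since $1/2\le\phi'\le\pi/4$, it is at most $D$ at the lower end of the stated interval and at least $D$ at the upper end. Hence a solution exists. ∎

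**Proof (of Theorem 3):** Define a penalty on the points of $F$ by

$$\chi(u)=\kappa-\frac{\rho^2-\|u-o\|^2}{\kappa}\le\kappa.$$

Algorithm 3 plays a minimizer of $G^{t-1}\cdot x+S_{t-1}\chi(x)$ over $F$. For $x,u\in F$ and $d=\|x-u\|$, the tangent to $\chi$ at $x$ takes the value $\chi(u)-d^2/\kappa$ at $u$. The counterpart of (7) is therefore

$$\sqrt{\big(\chi(u)-d^2/\kappa\big)^2+d^2}\le\chi(u). \tag{10}$$

Expanding the square, (10) follows from $2\kappa\chi(u)\ge\kappa^2+d^2$, which is equivalent to

$$d^2+2\rho^2-2\|u-o\|^2\le\kappa^2. \tag{11}$$

The function $f(y)=y(4\rho-y)$ increases on $[0,2\rho]$, and $\rho\le D\le2\rho$. If $d\le\rho$, the left side of (11) is at most $3\rho^2=f(\rho)\le f(D)=\kappa^2$. If $d\ge\rho$, then $\|u-o\|\ge d-\rho\ge0$, so the left side is at most

$$d^2+2\rho^2-2(d-\rho)^2=f(d)\le f(D)=\kappa^2.$$

This proves (10). Step 4 of the proof of Theorem 1 now applies with points in place of distributions and (10) in place of (7). It gives $\sum_{t\le T}g^t\cdot(x^t-u)\le S_T\chi(u)\le\kappa S_T$ for every $u\in F$. ∎

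## C Proof of the Lower Bound

We first reduce the problem to the construction of a martingale.

**Lemma 1** *Let $w^1,\ldots,w^T$ be a martingale difference sequence in $\mathbb R^n$ that takes finitely many values. Put $M=\sum_tw^t$ and $S=(\sum_t\|w^t\|^2)^{1/2}$. Then*

$$\mathbf E\max_{x\in F}x\cdot M\le K(F)\,\mathbf ES.$$

**Proof:** Both sides are homogeneous, so we may assume that $\|w^t\|\le1$ always. Take $K>K(F)$ and an algorithm as in Definition 6. Draw the whole sequence in advance, independently of the algorithm's randomness, and set $g^t=-w^t$. The play $x^t$ depends only on $w^1,\ldots,w^{t-1}$ and that randomness, so $\mathbf E[g^t\cdot x^t]=0$. Hence $\mathbf E\max_{x\in F}x\cdot M=\mathbf E\,R(T)\le K\,\mathbf ES$. ∎

### C.1 A One-Dimensional Example

**Proof (of Theorem 4(a)):** Choose $u,v\in F$ with $\|u-v\|=D$, and let $e=(u-v)/D$. Fix a positive integer $m$ and a number $b>0$. In each of $m$ rounds, a real process moves up by $1/m$ with probability $mb/(1+mb)$. Otherwise it moves down by $b$ and stays constant from then on. Its increments have mean zero. Let $Z$ be their sum, and let $w^t$ be the $t$-th increment times $e$.

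We have $\max_{x\in F}x\cdot M\ge(v\cdot e)Z+D\max(Z,0)$. Also $\mathbf EZ=0$, and $Z=1$ if there is no downward move. Therefore

$$\mathbf E\max_{x\in F}x\cdot M\ge D\Big(\frac{mb}{1+mb}\Big)^m.$$

A downward move occurs with probability at most $m/(1+mb)\le1/b$, so $\mathbf ES\le m^{-1/2}+1$. Apply Lemma 1, let $b\to\infty$, and then let $m\to\infty$. ∎

### C.2 The Environment on the Simplex

Let $n=N+1$. Fix an integer $m\ge1$ and put

$$\delta=\frac{\pi/2}{m+1+\ln(m+1)},\qquad \varepsilon=\frac\pi2-(m+1)\delta=\delta\ln(m+1).$$

Let $r(\alpha)=\sin\delta/\sin\alpha$, and let $r_k=r((k+1)\delta)$ for $0\le k\le m$. Then

$$1=r_0>r_1>\cdots>r_m\ge\sin\delta.$$

For $0\le k<m$ define

$$f_k=r_k-r_{k+1},\qquad a_k=\frac{\delta\,r_{k+1}}{f_k}.$$

The environment runs trials $j=1,\ldots,N$. During trial $j$, only action $j$ has a nonzero payoff. The scale of the trial is

$$s_j=\Big(1+\sum_{t\text{ before trial }j}\|w^t\|^2\Big)^{1/2}.$$

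Suppose that action $j$ has had $k<m$ gains so far in its trial. In the next round:

- With probability $r_{k+1}/r_k$, it gains $\delta s_j$.
- With probability $f_k/r_k$, it loses $a_ks_j$. The trial then **fails**, and the next trial begins.

A trial **succeeds** when it reaches $m$ gains. After a success, or after $N$ failures, all payoffs are zero up to round $T=Nm$. Action $N+1$ always has payoff zero.

Because $\delta r_{k+1}=a_kf_k$, the payoffs form a martingale difference sequence, and they take finitely many values. Given that it starts, a trial succeeds with probability $r_m$ and fails after exactly $k$ gains with probability $f_k$. In the second case,

$$s_{j+1}=s_j\sqrt{1+k\delta^2+a_k^2}.$$

We use the same formula to define $s_{N+1}$ when all trials fail.

### C.3 A Geometric Lemma

The next lemma says that the growth of the scale is offset by the chance of stopping.

**Lemma 2** *The number $\theta=\sum_{k=0}^{m-1}f_k\sqrt{1+k\delta^2+a_k^2}$ is at most $1$.*

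**Proof:** For $y\ge1$ and $y'\ge0$ we have $\sqrt{y+y'}\le\sqrt y+y'/2$. Therefore

$$\theta\le\sum_{k=0}^{m-1}\sqrt{f_k^2+\delta^2r_{k+1}^2}+\frac{\delta^2}2\sum_{k=0}^{m-1}kf_k. \tag{12}$$

On $I_k=[(k+1)\delta,(k+2)\delta]$ the function $r$ decreases from $r_k$ to $r_{k+1}$. So $f_k=\int_{I_k}|r'|$ and $\delta r_{k+1}\le\int_{I_k}r$. The triangle inequality for integrals in $\mathbb R^2$ then gives

$$\sqrt{f_k^2+\delta^2r_{k+1}^2}\le\int_{I_k}\sqrt{r'(\alpha)^2+r(\alpha)^2}\,d\alpha=\int_{I_k}\frac{\sin\delta}{\sin^2\alpha}\,d\alpha.$$

This is the length of a piece of the straight line with polar equation $r=r(\alpha)$. Adding the pieces, the first sum in (12) is at most

$$\int_\delta^{\pi/2-\varepsilon}\frac{\sin\delta}{\sin^2\alpha}\,d\alpha=\cos\delta-\sin\delta\tan\varepsilon\le1-\varepsilon\sin\delta.$$

For the second sum, use summation by parts and the bound $\sin\alpha\ge2\alpha/\pi$ on $[0,\pi/2]$:

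$$\sum_{k=0}^{m-1}kf_k\le\sum_{k=1}^mr_k\le\frac{\pi\sin\delta}{2\delta}\sum_{k=1}^m\frac1{k+1}\le\frac{\pi\sin\delta}{2\delta}\ln(m+1).$$

So the second term of (12) is at most $\frac\pi4\,\varepsilon\sin\delta$. Since $\pi/4<1$, we get $\theta\le1$. ∎

### C.4 Completing the Proof

**Proof (of Theorem 4(b)):** For $1\le j\le N+1$, let $E_j$ be the event that the first $j-1$ trials fail. Since $s_1=1$, induction on $j$ gives $\mathbf E[s_j\mathbf 1_{E_j}]=\theta^{j-1}$. Put

$$W=\sum_{j=1}^N\mathbf E\big[s_j\,\mathbf 1\{\text{trial }j\text{ starts and succeeds}\}\big]=r_m\sum_{j=1}^N\theta^{j-1}.$$

By Lemma 2, $W\ge N\theta^N\sin\delta$.

If trial $j$ succeeds, then $M_j=m\delta s_j$ and $S\le s_j\sqrt{1+m\delta^2}$. If all trials fail, then $\max_iM_i\ge M_{N+1}=0$ and $S\le s_{N+1}$. Consequently

$$\mathbf E\max_iM_i\ge m\delta\,W,\qquad \mathbf ES\le W\sqrt{1+m\delta^2}+\theta^N.$$

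Lemma 1 now gives

$$K(\Delta_{N+1})\ \ge\ \frac{\mathbf E\max_iM_i}{\mathbf ES}\ \ge\ \frac{m\delta}{\sqrt{1+m\delta^2}+\dfrac1{N\sin\delta}}.$$

By the choice of $\delta$, the numerator is $\frac\pi2-O\big(\frac{\ln(m+1)}m\big)$ and the denominator is $1+O\big(\frac1m+\frac mN\big)$. Taking $m=\lceil\sqrt{N\ln N}\,\rceil$ yields

$$K(\Delta_{N+1})\ge\frac\pi2-O\Big(\sqrt{\frac{\ln N}{N}}\Big).$$

The simplex has diameter $\sqrt2$, so this matches the constant $\pi/(2\sqrt2)$ of Theorem 1 as $N\to\infty$. ∎
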